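# Quantum Top *m* Arms Identification with Bounded Coherence: Instance-wise Lower Bound and Near-optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a quantum multi-armed bandit, the cost of finding the best arms depends on how many arms one query can address in superposition. We determine this cost, up to polylogarithmic factors, for every instance, every number $m$ of top arms and every coherence width $b$. At constant confidence it is

$$\sqrt{\sum_{i\le m<j}\frac1{(\theta_i-\theta_j)^2}}\;+\;\max_{k\ge1}\ \min_{k\le j\le bk}\sqrt{j\sum_{i>j}\frac1{\Delta_{(i)}^2}},$$

where $\sin^2\theta_i$ is the $i$th largest mean and $\Delta_{(i)}$ is the $i$th smallest gap. The lower bound holds for each instance under a random relabeling of its arms, and one algorithm attains it on all instances. With full coherence only the first term remains. This refutes a conjecture of X. Wang et al. and gives the correct bound in its place. With partial coherence, the known $\sqrt b$ speedup does not hold instance by instance: every exponent between $0$ and $1/2$ occurs. The results extend to sorting the arms into rank classes of any prescribed sizes.

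## 1 Introduction

Quantum processors, and the networks that connect them, can keep only a limited number of subsystems coherent at once. It is therefore useful to know what a given amount of coherence buys. We answer this question for the basic selection problems of multi-armed bandits (MAB).

A MAB has $K$ arms with unknown Bernoulli means $\mu_k\in(0,1)$. Top $m$ arms identification (TMI) asks for the $m$ arms with the largest means, with error probability at most $\delta$. Best arm identification (BAI) is the case $m=1$. Write $\mu_k=\sin^2\theta_k$ with $\theta_k\in(0,\pi/2)$. Wan et al. (2023) give each arm its own unitary,

$$\textbf{(Weak oracle)}\qquad |0\rangle\mapsto\cos\theta_k|0\rangle+\sin\theta_k|1\rangle. \tag{1}$$

D. Wang et al. (2021) allow a superposition over all arms,

$$\textbf{(Strong oracle)}\qquad |k\rangle|0\rangle\mapsto|k\rangle(\cos\theta_k|0\rangle+\sin\theta_k|1\rangle),\quad 1\le k\le K. \tag{2}$$

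X. Wang et al. (2025) interpolate between the two. Before each query, the learner classically chooses a set $S$ of at most $b$ arms and receives

$$\textbf{($b$-constrained oracle)}\qquad |k\rangle|0\rangle\mapsto|k\rangle(\cos\theta_k|0\rangle+\sin\theta_k|1\rangle),\quad k\in S. \tag{3}$$

Our starting point is the paper of X. Wang et al. (n.d.). It finds that BAI and TMI cost about $\sum_k1/\Delta_k$ weak queries, where $\Delta_k$ is the gap of arm $k$. It compares this with the $(\sum_k\Delta_k^{-2})^{1/2}$ strong queries needed for BAI, and its Remark 7 conjectures that the latter bound is also achievable for TMI.

For intermediate $b$, BAI is understood when all gaps are comparable. When they are not, the learner would like to put the hard arms in the same set $S$, but it does not know which arms are hard. Finding out costs queries, and earlier lower bounds do not charge for this.

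### 1.1 Contributions

Index the arms so that $\theta_1\ge\dots\ge\theta_m>\theta_{m+1}\ge\dots\ge\theta_K$. The gap of arm $k$ is $\Delta_k:=\theta_k-\theta_{m+1}$ for $k\le m$ and $\Delta_k:=\theta_m-\theta_k$ for $k>m$. Let $\Delta_{(1)}\le\dots\le\Delta_{(K)}$ be the sorted gaps, and define

$$W:=\sqrt{\sum_{i\le m<j}\frac1{(\theta_i-\theta_j)^2}},\qquad R_j:=\sqrt{j\sum_{i>j}\frac1{\Delta_{(i)}^2}},\qquad \Psi_b:=\max_{k\ge1}\ \min_{k\le j\le bk}R_j. \tag{4}$$

Here $j$ and $k$ are integers, and $R_j=0$ for $j\ge K$. **Our main result is that TMI with the $b$-constrained oracle has query complexity $\tilde\Theta(W+\Psi_b)$ on every instance, at constant confidence.**

Informally, $W$ is the cost of telling each top arm from each bottom arm, and $R_j$ is the cost of writing down a shortlist of about $j$ arms that contains the hardest ones. Width $b$ lets the learner skip a range of shortlist sizes of ratio $b$, and no more. So it must pay for the cheapest shortlist in every such range, which gives $\Psi_b$.

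In Section 3, we prove the lower bound (Theorem 1). The new ingredient is to track the *exposure* of an arm, the number of chosen sets that contain it. A hard arm needs high exposure, while a typical arm has low exposure. Exposure is classical information, so a learner that achieves both must have told these arms apart. We bound the cost of doing so along a chain of gap scales.

In Section 4, we give the algorithm `Q-Shortlist`, which makes $\tilde O((W+\Psi_b)\ln(1/\delta))$ queries in expectation without knowing any gap (Theorem 3). Theorems 2 and 4 extend both bounds to coarse ranking. Section 5 evaluates the formula and refutes the conjecture above.

Table 1: Query complexity at constant confidence, up to logarithmic factors

| Oracle and task | Lower bound | Upper bound | Source |
|---|---|---|---|
| Weak, TMI | $\sum_k1/\Delta_k$ | same | X. Wang et al. (n.d.) |
| Strong, BAI | $(\sum_k\Delta_k^{-2})^{1/2}$ | same | D. Wang et al. (2021) |
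| Strong, TMI | | $\sqrt{mK}/\Delta_{(1)}$ | via Gao, Ji, and Wang (2024) |
| Width $b$, BAI | $K/(\sqrt b\,\Delta_{(1)})$, worst case | same | X. Wang et al. (2025) |
| **Every $b$ and $m$** | $W+\Psi_b$, every instance | same | Theorems 1 and 3 |

### 1.2 Related Works

The closest work is X. Wang et al. (2025). Their BAI algorithm splits the arms according to a partition $\mathfrak B$ into sets of size $b$, which leads to gap-dependent bounds of the form

$$\sum_{S\in\mathfrak B}\Big(\sum_{k\in S}\Delta_k^{-2}\Big)^{1/2}. \tag{5}$$

Section 5 shows that Eq. (5) is not the instance complexity, whether the partition is fixed in advance or chosen optimally.

For exact values and $m\le K/2$, selecting $m$ of $K$ items takes $\Theta(\sqrt{mK})$ queries (Dürr et al. 2006), which already casts doubt on the conjecture. Gao, Ji, and Wang (2024) treat approximate values with a uniform accuracy. For the weak oracle, Liu, Li, and Lui (2026) and Hu, Hu, and Zhou (2026) prove lower bounds that capture the dependence on $\delta$.

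Averaging over labelings is the standard benchmark for classical instance optimality (Chen, Li, and Qiao 2017; Aronow, Kallus, and Lopatto 2026). Simchowitz, Jamieson, and Recht (2017) use swaps of arms to prove classical lower bounds for it. Our preliminary lemmas build on the adversary method (Ambainis 2000) and the hybrid method (Bennett et al. 1997).

Our search subroutine is a form of variable-time search (Ambainis 2012), which D. Wang et al. (2021) brought to bandits. We implement it by the nested amplification of Høyer, Mosca, and de Wolf (2003) and Ambainis, Kokainis, and Vihrovs (2023). Solving TMI by both accepting and rejecting arms is a classical idea (Bubeck, Wang, and Viswanathan 2013).

## 2 Model

**Quantum query model.** Let $\mathrm{Rot}(\theta)$ be the rotation of a qubit by the angle $\theta$. The oracle $\mathcal O_S$ applies $\mathrm{Rot}(\theta_k)$ to a reward qubit when an index register holds $k\in S$, and the identity otherwise. The index register also has an idle value, so controlled queries are available.

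A learner has unlimited quantum memory. In each round it performs a measurement with discrete outcomes. Based on all outcomes so far, it either stops with an answer, or chooses $S$ with $|S|\le b$ and applies $\mathcal O_S$ or $\mathcal O_S^\dagger$. We count only the number $Q$ of queries. The cases $b=1$ and $b=K$ are the weak and strong oracles.

**Instance complexity.** A learner is *$\delta$-correct* if, on every instance whose top $m$ set is unique, it outputs that set with probability at least $1-\delta$. For an instance $\mathcal I$ and a permutation $\pi$, let $\pi\mathcal I$ give arm $i$ the label $\pi(i)$. The *cost* of a learner on $\mathcal I$ is its expected number of queries on $\pi\mathcal I$ for uniformly random $\pi$.

The learner may be designed for the means of $\mathcal I$. The averaging only prevents it from having their labels built in. Any upper bound stated in terms of the means or gaps alone is also a bound on this cost.

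**Coarse ranking.** Given boundaries $\mathcal M\subseteq\{1,\dots,K-1\}$ with $\theta_m>\theta_{m+1}$ for all $m\in\mathcal M$, the task is to output the top $m$ set for every $m\in\mathcal M$ (Katariya et al. 2018). TMI and full sorting are special cases.

Split the arms at a median element of $\mathcal M$, and recurse on the two sides. This gives a tree of TMI instances with at most $\lceil\log_2K\rceil$ levels. Let $\mathcal C_b(\mathcal I,\mathcal M)$ be the sum of $W+\Psi_b$ over the nodes of this tree.

**Notation.** The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $K$ and the inverse of the smallest gap. We measure gaps in angles so that the results hold for all means. Angle gaps are never smaller than mean gaps, and the two agree up to constants when the means are bounded away from $0$ and $1$.

## 3 Lower Bound

We first prove one inequality for swapping two arms (Lemma 1) and one for moving an arm that is rarely exposed (Lemma 2). We then combine them for TMI (Theorem 1) and coarse ranking (Theorem 2).

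### 3.1 Preliminary Lower Bounds

Fix $\delta\le1/20$ and a $\delta$-correct learner with finite cost $\bar Q$ on $\mathcal I$. Stop it without an answer if it tries to exceed $N:=\lfloor20\bar Q\rfloor$ queries. In this section, probabilities are over the uniform labeling $\pi$ and the run of this truncated learner. By Markov's inequality, it outputs the correct answer with probability at least $0.9$. It outputs a wrong answer with probability at most $0.05$.

Pad each run to $N$ queries with empty sets, and purify all measurements. The chosen sets $S_1,S_2,\dots$ are then stored in record registers, which later operations use only as controls. We may ignore inverse queries, because conjugating the reward qubit by $\mathrm{diag}(1,-1)$ inverts $\mathcal O_S$.

Let $\psi_\pi^t$ be the state just before query $t$ on $\pi\mathcal I$, and let $\psi_\pi$ be the final state. For a label $x$, let $P_x^t$ project onto the states in which $x\in S_t$ and the index register holds $x$. The query operator commutes with $P_x^t$. Changing the angle at label $x$ by $d$ changes the query operator only on the range of $P_x^t$, and there by at most $|d|$ in norm.

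The *exposure* of label $x$ is $E_x:=|\{t:x\in S_t\}|$. Define

$$q_i:=\mathbb E_\pi\sum_t\|P^t_{\pi(i)}\psi_\pi^t\|^2,\qquad u_i:=q_i+\frac{\mathbb E[E_{\pi(i)}]}{b}.$$

The projectors $P_x^t$ are orthogonal for fixed $t$, and $|S_t|\le b$. Therefore

$$U:=\sum_iu_i\le2N\le40\bar Q. \tag{6}$$

**Lemma 1** (Swapping two arms). *For each label $x$, let $\mathcal F_x$ be an event determined by the chosen sets and the answer. For all arms $i$ and $j$,*

$$\Big|\sqrt{\mathbb P(\mathcal F_{\pi(i)})}-\sqrt{\mathbb P(\mathcal F_{\pi(j)})}\Big|\le2\,|\theta_i-\theta_j|^{1/2}(q_iq_j)^{1/4}.$$

*Proof of Lemma 1.* Assume $i\ne j$. Let $\pi'$ be $\pi$ with the labels of $i$ and $j$ exchanged. It is also uniform. The runs on $\pi\mathcal I$ and $\pi'\mathcal I$ start in the same state, and only queries change their inner product. Query $t$ changes it by at most

$$|\theta_i-\theta_j|\Big(\|P^t_{\pi(i)}\psi^t_\pi\|\,\|P^t_{\pi'(j)}\psi^t_{\pi'}\|+\|P^t_{\pi(j)}\psi^t_\pi\|\,\|P^t_{\pi'(i)}\psi^t_{\pi'}\|\Big).$$

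Sum over $t$, average over $\pi$, and apply the Cauchy–Schwarz inequality to obtain

$$\mathbb E_\pi\|\psi_\pi-\psi_{\pi'}\|^2\le4|\theta_i-\theta_j|\sqrt{q_iq_j}.$$

Let $\Pi_x$ project onto $\mathcal F_x$. Since $\pi(i)=\pi'(j)$, the two square roots in the statement are the root mean squares over $\pi$ of $\|\Pi_{\pi(i)}\psi_\pi\|$ and $\|\Pi_{\pi(i)}\psi_{\pi'}\|$. The triangle inequality finishes the proof. □

**Lemma 2** (Hard arms need exposure). *For every arm $i$ and every real $n>0$,*

$$\sqrt{\mathbb P(E_{\pi(i)}>n)}\ge0.7-\Delta_i\sqrt{nq_i}.$$

*Proof of Lemma 2.* **Step 1. Move the arm.** Fix $\pi$, put $x=\pi(i)$, and drop the subscript $\pi$ from the states. Move the angle of arm $i$ to $\theta_{m+1}$ if $i\le m$, and to $\theta_m$ otherwise. This changes the angle by $\Delta_i$. Let $\psi'$ be the final state on the new instance.

Let $G$ project onto the answer that is correct for $\pi\mathcal I$. The new instance is a limit of instances with distinct means on which this answer is wrong. The final state is continuous in the angles, so $\|G\psi'\|^2\le\delta$.

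Let $\Pi$ project onto $E_x\le n$. It commutes with $G$, and hence

$$\|G\psi\|\le\|(1-\Pi)\psi\|+\|\Pi(\psi'-\psi)\|+\sqrt\delta. \tag{7}$$

**Step 2. Order the hybrids by exposure.** Let $D_t$ be the difference between the new and old query operators in round $t$. Let $V_t$ be the evolution after that query on the new instance. Let $\Lambda_{t,s}$ project onto the records in which $S_t$ is the $s$th set containing $x$. Telescoping gives

$$\psi'-\psi=\sum_{s\ge1}\sum_tv_{t,s},\qquad v_{t,s}:=V_tD_t\Lambda_{t,s}P_x^t\psi^t.$$

Records are never altered, so $v_{t,s}$ lies in the range of $\Lambda_{t,s}$. Thus $\Pi v_{t,s}=0$ for $s>n$. Moreover, the $s$th exposure occurs in at most one round, so the vectors $v_{t,s}$ with a fixed $s$ are orthogonal. It follows that

$$\|\Pi(\psi'-\psi)\|\le\Delta_i\sum_{s\le n}\Big(\sum_t\|\Lambda_{t,s}P_x^t\psi^t\|^2\Big)^{1/2}\le\Delta_i\Big(n\sum_t\|P_x^t\psi^t\|^2\Big)^{1/2}.$$

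Substitute this into Eq. (7) and take root mean squares over $\pi$. The claim follows from $\sqrt{0.9}-\sqrt{0.05}>0.7$. □

### 3.2 Lower Bounds for Top *m* Arms Identification and Coarse Ranking

**Theorem 1** (Query complexity lower bound for TMI). *Let $\delta\le1/20$. For every $b$, every $m$ and every instance, each $\delta$-correct learner has cost*

$$\bar Q\ge\max\Big\{\frac W{200},\ \frac{\Psi_b}{800\,(\log_2K)^{5/2}}\Big\}.$$

*Proof of Theorem 1.* By Eq. (6), it suffices to prove

$$U\ge W/5\qquad\text{and}\qquad U\ge\frac{\Psi_b}{20(\log_2K)^{5/2}}. \tag{8}$$

**Step 1. The term $W$.** Let $\mathcal F_x$ be the event that the output contains $x$. For $i\le m<j$, we have $\mathbb P(\mathcal F_{\pi(i)})\ge0.9$ and $\mathbb P(\mathcal F_{\pi(j)})\le0.05$. Lemma 1 gives $q_iq_j\ge0.35^4(\theta_i-\theta_j)^{-2}$. Summing over these pairs yields $U^2/4\ge0.35^4W^2$, so $U\ge W/5$.

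**Step 2. Three inequalities for exposure.** Let $A_j$ consist of the $j$ arms with the smallest gaps. Any two angles in $A_j$ differ by at most $2\Delta_{(j)}$. For a value $n>0$ chosen below, put

$$F_j:=\frac1j\sum_{i\in A_j}\sqrt{\mathbb P(E_{\pi(i)}>n)}.$$

The average of $q_i$ over $A_j$ is at most $U/j$. Lemma 2 and Jensen's inequality therefore give

$$F_j\ge0.7-\Delta_{(j)}\sqrt{nU/j}. \tag{9}$$

For $j<j'$, apply Lemma 1 to the events $\{E_x>n\}$ and average over $A_j\times A_{j'}$. This gives

$$F_j-F_{j'}\le\Big(\frac{8U\Delta_{(j')}}{\sqrt{jj'}}\Big)^{1/2}. \tag{10}$$

The average of $\mathbb E[E_{\pi(i)}]$ over $A_j$ is at most $bU/j$. By Markov's inequality,

$$F_j\le\sqrt{bU/(jn)}. \tag{11}$$

**Step 3. A chain of scales.** Assume $\Psi_b>0$, and choose $k$ such that $R_j\ge\Psi_b$ for all $j\in[k,bk]$. Since $\sum_{i=2}^K1/i\le\ln K$, each such $j$ has an index $\sigma(j)\in(j,K]$ with

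$$\frac{\sigma(j)}{\Delta_{(\sigma(j))}^2}\ge\frac1{\ln K}\sum_{i>j}\frac1{\Delta_{(i)}^2},\qquad\text{and hence}\qquad\frac{\Delta_{(\sigma(j))}}{\sqrt{j\,\sigma(j)}}\le\frac{\sqrt{\ln K}}{\Psi_b}. \tag{12}$$

Set $j_1=\sigma(k)$, and set $j_{l+1}=\sigma(2j_l)$ as long as $2j_l\le bk$. The chain ends at some $j_r>bk/2$. Its terms start at $2$ or more and at least double, so $r\le\log_2K$. With $\rho:=U\sqrt{2\ln K}/\Psi_b$, Eq. (12) gives

$$\frac{U\Delta_{(j_{l+1})}}{\sqrt{j_lj_{l+1}}}\le\rho\quad(l<r),\qquad U\Delta_{(j_1)}\sqrt{\frac b{j_1j_r}}\le\rho. \tag{13}$$

**Step 4. Sum along the chain.** The product of $\Delta_{(j_1)}\sqrt{nU/j_1}$ and $\sqrt{bU/(j_rn)}$ is at most $\rho$ by Eq. (13). Choose $n$ to make the two equal. Use Eq. (9) at $j_1$, Eq. (10) on each link, and Eq. (11) at $j_r$. We obtain

$$0.7\le2\sqrt\rho+(r-1)\sqrt{8\rho}\le\sqrt{8\rho}\,\log_2K.$$

Rearranging gives the second inequality in Eq. (8). □

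The bounds in Eq. (8) add over disjoint groups of arms. This gives the next theorem, whose proof is in Appendix A.2.

**Theorem 2** (Query complexity lower bound for coarse ranking). *Let $\delta\le1/20$. Every $\delta$-correct learner for the boundaries $\mathcal M$ has cost $\Omega(\mathcal C_b(\mathcal I,\mathcal M)/\log^{7/2}K)$ on every instance $\mathcal I$.*

*Remark 1* (Comparison to the weak and strong oracles). For $b=K$ we have $\Psi_b=0$, and for $m=1$ the quantity $W$ is the bound of D. Wang et al. (2021). For $b=1$, put $H=\sum_k1/\Delta_k$. Then $W\le H$ and $R_j\le H$, while $R_{\lfloor k/2\rfloor}\ge k/(3\Delta_{(k)})$ for $k\ge2$. So $W+\Psi_1=\tilde\Theta(H)$, as in X. Wang et al. (n.d.).

## 4 Algorithm

We use two standard tools.

**Lemma 3** (From Brassard et al. (2002), with repetition). *Let $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$.*

*(a) There is a unitary circuit with $O(\epsilon^{-1}\ln(1/\eta))$ queries to $\mathcal O_S$ and $\mathcal O_S^\dagger$ that, controlled on $k\in S$, writes an estimate within $\epsilon$ of $\theta_k$ with probability at least $1-\eta$.*

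*(b) Suppose a circuit prepares a state whose flagged part has norm $\alpha$, and let $\alpha_{\min}>0$ be given. There is a procedure with $O((1+1/\alpha_{\min})\ln(1/\eta))$ calls to the circuit and its inverse that either produces the normalized flagged part or reports failure. If $\alpha\ge\alpha_{\min}$, it fails with probability at most $\eta$.*

For a set $A$ of arms, a threshold $c\in[0,4]$ and a tolerance $\epsilon\in(0,1]$, write

$$T(A):=\Big(\sum_{k\in A}\max\{c-\theta_k,\epsilon\}^{-2}\Big)^{1/2}.$$

In the next two lemmas, $\tilde O$ hides polylogarithmic factors in $K$, $1/\epsilon$ and $1/\eta$. The first is a version of variable-time search that needs no promise on the angles. We prove it in Appendix A.1.

**Lemma 4** (Search within one set). *Let $|S|\le b$. There is a procedure `Search` that, with probability at least $1-\eta$, uses $\tilde O(T(S)+1/\epsilon)$ queries and does one of the following: it returns an arm $k\in S$ with $\theta_k\ge c-\epsilon$, or it correctly reports that no arm of $S$ has $\theta_k\ge c$.*

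**Lemma 5** (Listing). *Let $1\le s\le4K$ and $g=s+\lceil|A|/b\rceil$. There is a procedure $\mathtt{List}(A,c,\epsilon,s)$ that, with probability at least $1-\eta$, uses $\tilde O(\sqrt g\,T(A)+g/\epsilon)$ queries and returns a set $L\subseteq A$ such that*

1. *$|L|\le s$, and every arm in $L$ has $\theta_k\ge c-\epsilon$;*
2. *if $|L|<s$, then $L$ contains every arm of $A$ with $\theta_k\ge c$.*

*Proof of Lemma 5.* Arrange $A$ in at most $b$ rows of at most $g$ arms each. Send each row to $g$ groups by an independent uniformly random injection. Every group $S$ then has at most $b$ arms.

The variable $Y=\epsilon^2T(S)^2$ is a sum of independent terms in $[0,1]$, and its mean is $\epsilon^2T(A)^2/g$. Hence $\mathbb Ee^Y\le e^{2\mathbb EY}$. With probability at least $1-\eta/2$, all groups therefore satisfy

$$T(S)^2\le2T(A)^2/g+\epsilon^{-2}\ln(2g/\eta).$$

Process the groups in turn. In each group, call `Search` repeatedly, moving each returned arm to $L$, until none is reported. Stop as soon as $|L|=s$. This takes at most $g+s\le2g$ calls, and we give each one failure probability $\eta/(4g)$. Each call costs $\tilde O(T(A)/\sqrt g+1/\epsilon)$. □

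### 4.1 Algorithm for Top *m* Arms Identification

The algorithm keeps an explicit set $A$ of unclassified arms, together with the number $a$ of top arms that remain in it. Its goal in each step is to halve the potential $a(|A|-a)$.

The step `Shrink` (Algorithm 1) is written for $a\le|A|/2$. It locates the boundary angle to accuracy $\epsilon$, accepts the arms clearly above it, and tries to list all arms that are not clearly below it. If $a>|A|/2$, we exchange the rewards $0$ and $1$, replace $a$ by $|A|-a$, and exchange the roles of acceptance and rejection. This maps $\theta$ to $\pi/2-\theta$ and preserves all quantities in Eq. (4).

**Algorithm 1:** $\mathtt{Shrink}(A,a,\epsilon,s)$

1. Set $[x,y]\leftarrow[0,\pi/2]$.
2. While $y-x>\epsilon$: put $w=(y-x)/3$. If $|\mathtt{List}(A,y-w,w,a)|=a$, set $x\leftarrow x+w$. Otherwise set $y\leftarrow y-w$.
3. Set $L_+\leftarrow\mathtt{List}(A,y+2\epsilon,\epsilon,a)$ and $L_-\leftarrow\mathtt{List}(A,x,\epsilon,s)$.
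4. Accept $L_+$. If $|L_-|<s$, reject the other arms outside $L_-$.
5. Remove the accepted and rejected arms from $A$, and decrease $a$ by $|L_+|$.

The right values of $\epsilon$ and $s$ depend on the instance, so Algorithm 2 tries all dyadic values under a common budget.

**Algorithm 2:** `Q-Shortlist`

For $p=1,2,\dots$, execute $\mathtt{Run}(2^p)$ independently $\lceil4\ln(1/\delta)+8p\rceil$ times. If more than half of the executions return the same set, output it. The procedure $\mathtt{Run}(B)$ is as follows.

1. Start with all arms in $A$ and with $a=m$.
2. While $0<a<|A|$:
   - For all powers of two $\epsilon\in[1/B,1]$ and $s\in[1,4K]$, apply `Shrink` to a copy of the current state. Abandon any call that would exceed $B$ queries.
   - If some completed call has a nonnegative potential that is at most half the current one, adopt its result. Otherwise return nothing.
3. Return the accepted arms, together with $A$ if $a>0$.

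The loop has at most $2\log_2K$ iterations. So $\mathtt{Run}(B)$ makes $O(B\log^2K\log B)$ queries, and it calls `List` at most $M=O(\log^2K\log^2B)$ times. Each of these calls uses $\eta=1/(10M)$.

**Theorem 3** (Query complexity upper bound of Algorithm 2). *For $\delta\le1/20$, `Q-Shortlist` is $\delta$-correct. On every instance and under every labeling,*

$$\mathbb E[Q]=\tilde O\big((W+\Psi_b)\ln(1/\delta)\big).$$

*Proof of Theorem 3.* Call an execution of `Run` *good* if no call to `List` violates Lemma 5. This has probability at least $0.9$.

**Correctness:** Consider a good execution, and suppose that all classifications so far are right. Let $\vartheta$ be the $a$th largest angle in $A$, which is the angle of the lowest remaining top arm.

Line 2 of `Shrink` preserves $\vartheta\in[x,y]$. Indeed, a list of size $a$ exhibits $a$ angles that are at least $y-2w=x+w$. A shorter list shows that fewer than $a$ angles are at least $y-w$. After line 2 we therefore have two facts.

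- (F1) All arms of $L_+$ have angles above $\vartheta$. They are top arms and $|L_+|<a$, so $L_+$ contains every arm of $A$ with angle at least $\vartheta+3\epsilon$.
- (F2) All arms of $L_-$ have angles at least $\vartheta-2\epsilon$. If $|L_-|<s$, then $L_-$ contains every top arm of $A$.

Thus a good execution never misclassifies an arm, and it returns either the right set or nothing. By Hoeffding's inequality, the probability that at least half of the executions in phase $p$ are not good is at most $\delta e^{-2p}$. These probabilities sum to less than $\delta$.

**Progress:** We exhibit parameters that halve the potential. Write $n=|A|$, and assume $1\le a\le n/2$.

If $n\ge8b$, let $k=\lfloor n/(8b)\rfloor$ and choose $j\in[k,bk]$ with $R_j\le\Psi_b$. If $n<8b$, let $j=0$, with the conventions $\Delta_{(0)}=R_0=0$. In both cases,

$$2j\le n/4,\qquad\lceil n/b\rceil\le16(a+j). \tag{14}$$

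Let $h=\lceil a/2\rceil$. Let $\vartheta^+$ be the $h$th lowest top angle in $A$, and let $\vartheta^-$ be the $h$th highest bottom angle in $A$. Put

$$\gamma:=\vartheta^+-\vartheta^-,\qquad\epsilon_*:=\max\{\gamma,\Delta_{(2j)}\}.$$

Choose powers of two $\epsilon\in(\epsilon_*/16,\epsilon_*/8]$ and $s\in[2(a+j),4(a+j))$.

Suppose first that $\vartheta^+-\vartheta\ge\epsilon_*/2$. By (F1), at most $h-1<a/2$ top arms remain, so the potential halves.

Suppose instead that $\vartheta^+-\vartheta<\epsilon_*/2$. We count the bottom arms of $A$ whose angles are at least $\vartheta-2\epsilon$.

- If $\epsilon_*=\gamma$, then $\vartheta-\vartheta^->2\epsilon$, so there are at most $h-1$ of them.
- If $\epsilon_*=\Delta_{(2j)}$, each of them has gap at most $2\epsilon<\Delta_{(2j)}$, because $\vartheta\ge\theta_m$. So there are at most $2j-1$ of them.

In either case (F2) gives $|L_-|<s$, and the rejection takes place. By Eq. (14) and $a\le n/2$, at most $(n-a)/2$ bottom arms remain. Again the potential halves.

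**Query complexity:** Each call to `List` in this step has a tolerance $w\ge\epsilon/3$ and a threshold $c\ge\vartheta-w$. Hence

$$\max\{c-\theta_i,w\}\ge\tfrac12\max\{\vartheta-\theta_i,w\}\ge\tfrac1{96}\max\{\vartheta-\theta_i,\epsilon_*\}.$$

It follows that $T(A)^2=O(a/\epsilon_*^2+\Sigma)$, where

$$\Sigma:=\sum_{\text{bottom arms }i\in A}\max\{\vartheta-\theta_i,\epsilon_*\}^{-2}.$$

By Eq. (14), each call has $g=O(a+j)$. So Lemma 5 bounds the cost of the step by

$$\tilde O\Big(\sqrt{(a+j)\Sigma}+\frac{a+j}{\epsilon_*}\Big). \tag{15}$$

We bound the terms containing $a$ by $W$. Each of the $h$ lowest top arms in $A$ is within $2\max\{\vartheta-\theta_i,\gamma\}$ of each bottom arm $i\in A$, so $h\Sigma\le4W^2$. Also, at least $h^2$ pairs of a top and a bottom arm are within $\gamma$ of each other, so $h/\gamma\le W$. Thus $a\Sigma\le8W^2$ and $a/\epsilon_*\le2W$.

We bound the terms containing $j$ by $R_j$. For $j\ge1$, we have $j\Delta_{(2j)}^{-2}\le\sum_{i>j}\Delta_{(i)}^{-2}$, and so $j/\epsilon_*\le R_j$. Since $\vartheta-\theta_i\ge\Delta_i$ for bottom arms, we also have

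$$j\Sigma\le j\Big(j\Delta_{(2j)}^{-2}+\sum_{i>j}\Delta_{(i)}^{-2}\Big)\le2R_j^2.$$

So Eq. (15) is $\tilde O(W+\Psi_b)$. Note also that $1/\epsilon\le16/\Delta_{(1)}\le16W$, and that $1/\eta$ is polylogarithmic in $K$ and $B$. Hence there is $B_*=\tilde O(W+\Psi_b)$ such that every good execution with $B\ge B_*$ returns the right set.

Phase $p$ uses $O(2^pp\log^2K\,(\ln(1/\delta)+p))$ queries. Once $2^p\ge B_*$, it fails to stop with probability at most $e^{-2p}$. Summing over the phases proves almost sure termination and the stated bound. □

*Remark 2* (Resources used). The algorithm accesses the arms only through Lemma 3(a). It therefore also works for arbitrary unitary reward oracles with auxiliary registers, given their inverses. It keeps no quantum state when it changes the set $S$. Theorem 1 allows unlimited quantum memory, so entanglement between different sets saves at most polylogarithmic factors at constant confidence.

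### 4.2 Algorithm for Coarse Ranking

Apply `Q-Shortlist` at the median boundary and recurse on the two sides. Appendix A.3 proves the following match to Theorem 2.

**Theorem 4** (Query complexity upper bound for coarse ranking). *For every $\mathcal M$ and $\delta\le1/20$, there is a $\delta$-correct learner with $\mathbb E[Q]=\tilde O(\mathcal C_b(\mathcal I,\mathcal M)\ln(1/\delta))$ on every instance $\mathcal I$.*

## 5 Examples

We evaluate $W+\Psi_b$ in four settings. By Theorems 1 and 3, each value is the query complexity at constant confidence, up to polylogarithmic factors. Only windows $[k,bk]$ with $bk<K$ contribute to $\Psi_b$.

**Setting 1: equal gaps.** Let the top $m\le K/2$ arms lie at distance $\Delta$ above all others. Then $R_j=\sqrt{j(K-j)}/\Delta$, and

$$W+\Psi_b=\Theta\Big(\frac{\sqrt{mK}+K/\sqrt b}{\Delta}\Big).$$

The conjectured strong-oracle bound is $\tilde O(\sqrt K/\Delta)$ here, so it fails by a factor of $\sqrt m$, up to logarithms. Width beyond $K/m$ brings no further polynomial gain.

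**Setting 2: power-law gaps.** Let $m=1$ and $\Delta_{(k)}=\Theta((k/K)^\alpha)$ for a fixed $\alpha\in(1/2,1)$. Then $W=\Theta(K^\alpha)$ and $R_j=O(K^\alpha j^{1-\alpha})$, and the latter is tight for $j\le K/2$. Therefore

$$W+\Psi_b=\Theta(K/b^{1-\alpha}).$$

So every speedup exponent in $(0,1/2)$ occurs, already for BAI.

**Setting 3: a fixed partition is wasteful.** Let $m=1$ and $K=b^2$. Give $b$ arms the gap $1/b$ and the rest the gap $1/2$. Every relevant window contains $j=b$, so $W+\Psi_b=\Theta(b^{3/2})$. For any partition fixed in advance, some labeling separates all the hard arms, and then Eq. (5) is at least $b^2$. Regrouping the arms improves on this by a factor of $\sqrt b$.

**Setting 4: the best partition is out of reach.** Let $m=1$, $K=2b^2$ and $\Delta_{(k)}=\Theta(\max\{k,b\}/K)$. Then $R_j=\Theta(K)$ throughout $[b,b^2]$, so the complexity is $\tilde\Theta(K)$. The weak oracle already achieves this. Yet grouping the arms in order of their gaps makes Eq. (5) only $\tilde O(K/\sqrt b)$. Learning how to group the arms consumes the whole speedup.

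## 6 Future Directions

Our bounds match for constant $\delta$, and more generally when $\ln(1/\delta)$ is polylogarithmic in the other parameters. We do not show that the factor $\ln(1/\delta)$ in Theorem 3 is needed when $b>1$. A shortlist can be built once and then verified many times, so the best shortlist sizes should change with $\delta$. The exact logarithmic factors also remain open.

We have allowed every set of $b$ arms. In a quantum network, the sets that can be kept coherent would depend on the topology. Lemmas 1 and 2 hold for any family of allowed sets, and it would be interesting to find the corresponding form of $\Psi_b$.

## References

Ambainis, A. 2000. Quantum lower bounds by quantum arguments. In *STOC*.

Ambainis, A. 2012. Variable time amplitude amplification and quantum algorithms for linear algebra problems. In *STACS*.

Ambainis, A.; Kokainis, M.; and Vihrovs, J. 2023. Improved algorithm and lower bound for variable time quantum search. In *TQC*.

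Aronow, P. M.; Kallus, N.; and Lopatto, P. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Bennett, C. H.; Bernstein, E.; Brassard, G.; and Vazirani, U. 1997. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26(5).

Brassard, G.; Høyer, P.; Mosca, M.; and Tapp, A. 2002. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305: 53–74.

Bubeck, S.; Wang, T.; and Viswanathan, N. 2013. Multiple identifications in multi-armed bandits. In *ICML*.

Chen, L.; Li, J.; and Qiao, M. 2017. Towards instance optimal bounds for best arm identification. In *COLT*.

Dürr, C.; Heiligman, M.; Høyer, P.; and Mhalla, M. 2006. Quantum query complexity of some graph problems. *SIAM Journal on Computing*, 35(6).

Gao, M.; Ji, Z.; and Wang, Q. 2024. Quantum approximate $k$-minimum finding. arXiv:2412.16586.

Høyer, P.; Mosca, M.; and de Wolf, R. 2003. Quantum search on bounded-error inputs. In *ICALP*.

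Hu, M.; Hu, J.-Q.; and Zhou, E. 2026. Quantum Monte Carlo tree search with fixed confidence. arXiv:2609.33132.

Katariya, S.; Jain, L.; Sengupta, N.; Evans, J.; and Nowak, R. 2018. Adaptive sampling for coarse ranking. In *AISTATS*.

Liu, M.; Li, Z.; and Lui, J. C. S. 2026. Quantum multi-armed bandits and linear bandits: Lower bounds and algorithms. arXiv:2608.14319.

Simchowitz, M.; Jamieson, K.; and Recht, B. 2017. The simulator: Understanding adaptive sampling in the moderate-confidence regime. In *COLT*.

Wan, Z.; Zhang, Z.; Li, T.; Zhang, J.; and Sun, X. 2023. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In *AAAI*.

Wang, D.; You, X.; Li, T.; and Childs, A. M. 2021. Quantum exploration algorithms for multi-armed bandits. In *AAAI*, 10102–10110.

Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. n.d. Quantum best arm identification: Query complexity lower bound and near-optimal algorithm. Manuscript.

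Wang, X.; Chen, Y.-Z. J.; Guedes de Andrade, M.; Allcock, J.; Hajiesmaili, M.; Lui, J. C. S.; and Towsley, D. 2025. Quantum best arm identification with quantum oracles. In *AAAI*, 21321–21329.

# Supplementary Material

## A Deferred Proofs

### A.1 Proof of Lemma 4

Assume that $S$ is nonempty, and write $T=T(S)$. It suffices to obtain failure probability $O(\eta)$. Put $d=\lceil\log_3(1/\epsilon)\rceil+1$, so that $\epsilon/9<3^{-d}\le\epsilon/3$. Put $\xi=\eta9^{-d}/|S|$.

**Filters.** For $1\le r\le d$, filter $r$ uses Lemma 3(a) on fresh qubits, with accuracy $3^{-r}/2$ and failure probability $\xi$. An arm passes if its estimate is at least $c-3^{-r}/2$. So an arm with $\theta_k\ge c$ passes with probability at least $1-\xi$. An arm with $\theta_k<c-3^{-r}$ passes with probability at most $\xi$.

Let $p_{k,r}$ be the probability that arm $k$ passes filters $1,\dots,r$, and let $\nu_r=\sum_{k\in S}p_{k,r}$. Since $c\le4$, we have $1\le\nu_0=|S|\le16T^2$. An arm with $c-\theta_k\le3^{-r}$ contributes at least $9^r/81$ to $T^2$. For $r\ge1$, all other arms together contribute at most $1$ to $9^r\nu_r$. Hence

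$$9^r\nu_r\le100T^2\qquad(0\le r\le d). \tag{16}$$

**Nested amplification.** For $0<\beta\le|S|^{-1/2}$, let $\mathcal A_0$ prepare a state with flagged part $\beta\sum_{k\in S}|k\rangle$. The circuit $\mathcal A_r$ performs one round of amplitude amplification on $\mathcal A_{r-1}$ and then applies filter $r$. Its flag requires both the previous flag and a pass.

The amplification takes three calls to $\mathcal A_{r-1}$ or its inverse. By induction, $\mathcal A_r$ uses $O(r3^r\ln(1/\xi))=\tilde O(1/\epsilon)$ queries.

One round of amplification multiplies a flagged part of norm $\alpha$ by $3-4\alpha^2$. So the flagged part of $\mathcal A_r$ has norm

$$\alpha_r=\beta\,3^r\sqrt{\nu_r}\,\prod_{l<r}\Big|1-\frac43\alpha_l^2\Big|\le10\beta T, \tag{17}$$

where the inequality uses Eq. (16). Conditioned on the flag, the index equals $k$ with probability $p_{k,r}/\nu_r$.

**Calibration.** Start with $\beta=|S|^{-1/2}$. Estimate each of $\alpha_0^2,\dots,\alpha_{d-1}^2$ to within $1/(8d)$ by repeated measurement, with failure probability $\eta/d^2$ each. If some estimate exceeds $1/(4d)$, halve $\beta$ and repeat.

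Suppose the estimates are accurate. By Eq. (17), the process stops with $1/\beta=O(T\sqrt d)$. This takes $O(d)$ halvings, because $T\le\sqrt{|S|}/\epsilon$. So calibration succeeds with probability $1-O(\eta)$ and costs $\tilde O(1/\epsilon)$ queries. When it stops, $\alpha_l^2\le3/(8d)$ for all $l<d$, and the product in Eq. (17) is at least $1/2$.

**Search.** Apply Lemma 3(b) to $\mathcal A_d$ with $\alpha_{\min}=\beta3^d/3$. This costs $\tilde O(3^d+1/\beta)=\tilde O(1/\epsilon+T)$ queries. If it succeeds, measure the index and estimate that arm's angle to within $\epsilon/3$. Return the arm if the estimate is at least $c-2\epsilon/3$. In all other cases, report that there is none.

Except with probability $\eta$, a returned arm has $\theta_k\ge c-\epsilon$. Now suppose that some arm has $\theta_k\ge c$. Then $\nu_d\ge1-d\xi\ge1/2$, so $\alpha_d\ge\alpha_{\min}$, and the amplification succeeds except with probability $\eta$. The measured arm has angle at least $c-\epsilon/3$, except with probability $2|S|\xi\le\eta$. Such an arm passes the final check whenever the estimate is accurate. □

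### A.2 Proof of Theorem 2

Truncate the learner and define $u_i$ as in Section 3.1. Consider a node of the recursion tree, with arm set $A$ and boundary $m$. The set $A$ contains arms $m$ and $m+1$, so its gaps are the gaps of the full instance with respect to $m$.

Lemmas 1 and 2 hold for this boundary, because a correct coarse ranking includes the correct top $m$ set. Apply the four steps in the proof of Theorem 1 to the arms of $A$ only, with $\sum_{i\in A}u_i$ in place of $U$. They give

$$W(A)+\Psi_b(A)\le O(\log^{5/2}K)\sum_{i\in A}u_i.$$

Every arm belongs to at most $\lceil\log_2K\rceil$ nodes. Summing over the nodes and using Eq. (6) proves the theorem. □

### A.3 Proof of Theorem 4

Run the recursion with error probability $1/(20K)$ in each call to `Q-Shortlist`. There are fewer than $K$ calls. Up to and including the first wrong output, each call receives a true node of the tree. So the probability of any wrong output is at most $1/20$. By Theorem 3, these calls use $\tilde O(\mathcal C_b(\mathcal I,\mathcal M))$ queries in expectation.

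Let $\mathtt{Run}'(B)$ be this recursion, stopped without an answer if it would exceed $B$ queries. It returns a wrong answer with probability at most $1/20$. By Markov's inequality, there is $B_*=\tilde O(\mathcal C_b(\mathcal I,\mathcal M))$ such that it returns the right answer with probability at least $0.9$ whenever $B\ge B_*$.

Use $\mathtt{Run}'$ in place of $\mathtt{Run}$ in Algorithm 2. The analysis of the doubling and majority steps in the proof of Theorem 3 applies unchanged. □
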